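\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\begin{document}

\title{Deterministic Quantized Consensus under Partial DoS Attacks: The Worst-Case Data Rate of Identical Agents and a Two-Bit Protocol with One Coordinator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many bits an agent must broadcast per step to reach exact average consensus when a Denial-of-Service (DoS) attacker jams individual links of an unknown undirected network. A jammed link fails in both directions, possibly forever. The only restriction is the necessary one that the links which work infinitely often connect all agents. Protocols are deterministic and know the network size $N$, a degree bound $\Delta$, and a bound on the initial values. For identical agents that know the port numbers at both ends of their links, we show that $\Delta$ bits suffice. For Borel encoders, $\Delta$ bits are also necessary whenever $\Delta\geq3$ and $N\geq4\Delta$ is a multiple of 8. The minimum number of quantization levels is then exactly $2^\Delta$, whereas three levels are known to suffice if all links are jammed together. If a single agent may follow a different rule, two bits suffice for every $N$ and $\Delta$, though without an explicit convergence rate. Both protocols extend semiglobally to uncertain nonlinear agents with bounded-input-bounded-state internal dynamics and noise-free outputs.
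\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} agent in a digital network typically has one encoder, whose output is broadcast to all its neighbors. Quantized consensus protocols achieve low data rates because all these neighbors can keep identical copies of the encoder state. A Denial-of-Service (DoS) attack on the whole network preserves this property, since everybody misses the same packets. A \emph{partial} attack, which jams some links and spares others, destroys it. One symbol must then serve listeners who have heard different things. This paper asks what that costs in data rate.

\subsection{Literature Review}

On a reliable connected graph, three quantization levels suffice for exact average consensus \cite{Li2011}. DoS attacks that jam all links simultaneously were treated in \cite{Feng} by zooming the quantizer in and out. For the same type of attack, Ran, Feng, Li, and Xie \cite{Ran} introduced a zooming-in and holding scheme, which contracts the quantizer after each successful transmission and freezes it otherwise. They showed that three levels, hence two bits, suffice for any number of agents and any bounded number of consecutive losses. Consensus is exact for known linear agents and practical for uncertain nonlinear agents. They left partial attacks as an open problem.

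With real-valued messages, averaging over undirected links converges as soon as the links that work infinitely often form a connected graph; see \cite{Moreau} and the account in \cite{Olshevsky}. Link-wise DoS, including permanently jammed links, is studied without a data-rate constraint in \cite{Senejohnny}. The finite-rate results known to us ask more of the network. Li and Xie \cite{LiXie} use one encoder per link and need five levels when link failures have bounded duration. Olshevsky \cite{Olshevsky} sends a separate ternary message on each link and requires a fixed connected set of links to recur in every window of bounded length. Random failures are considered in \cite{Kar,Carli}. Recent work obtains exact computations from one-bit broadcasts \cite{Blanc,Castronuovo}, for graphs that are connected at every step.

Lower bounds on message size are known in other asynchronous models, such as duplicating channels \cite{Engelhardt} and shared memory with crashes \cite{Delporte}. They do not cover the present setting, in which no agent fails and each sender knows exactly which of its packets arrived.

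\subsection{Main Contribution}

We consider deterministic protocols on an unknown undirected graph with $N$ agents and degrees at most $\Delta$. The numbers $N$ and $\Delta$ and a bound on the initial values are known. The attack is arbitrary, provided that the links which work infinitely often connect all agents. \emph{The main finding is that the required data rate grows linearly with the degree for identical agents, and drops to a constant when one agent is distinguished.}
\begin{enumerate}
\item Identical agents can reach exact average consensus with $2^\Delta$ levels, in a number of rounds of connectivity that is polynomial in $N$ and nearly linear in the number of correct digits (Theorem 1).
\item No identical protocol with a Borel encoder can use fewer than $2^\Delta$ levels if $\Delta\geq3$ and $N\geq4\Delta$ is a multiple of 8 (Theorem 2). This holds despite perfect acknowledgements, a common clock, and unlimited memory. It also holds for attacks of finite duration if the error bound must not depend on that duration (Corollary 1).
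\item With one distinguished agent, four levels suffice for all $N$ and $\Delta$ (Theorem 3). This recovers the two-bit rate of \cite{Ran} under every partial attack for which finite-rate average consensus is possible at all.
\end{enumerate}

Several classical ideas are used. The lower bound starts from the symmetric executions of \cite{Angluin}. The first protocol uses integer load balancing in the spirit of \cite{Kashyap}. The second combines credit recovery \cite{Mattern}, the familiar counting of phases modulo three, and a link-by-link version of the zooming-in and holding idea of \cite{Ran}.

Section II formulates the problem. Sections III and IV treat identical agents and networks with a coordinator. Section V applies the protocols to uncertain nonlinear agents, and Section VI concludes. The two longer proofs are in the appendices.

\section{Preliminaries and Problem Formulation}

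\subsection{Notation}

We write $[a]$ for the integer nearest to $a$, with ties rounded up. We set $\mathrm{sign}(0)=1$ and $\mathrm{sat}(a)=\mathrm{sign}(a)\min\{1,|a|\}$. A \emph{box} is a product of nonempty open intervals. A set is \emph{comeager} in a box if its complement in the box is a countable union of nowhere dense sets. We use the following standard facts.

\emph{Lemma 1 \cite[Sec.~8]{Kechris}: A countable intersection of comeager subsets of a box is comeager and nonempty. Preimages of comeager sets under coordinate projections are comeager. If countably many Borel sets cover a comeager subset of a box, then one of them is comeager in some sub-box.}

\subsection{Graph Theory}

The network is a simple connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\ldots,N\}$, $N\geq2$, and degrees at most $\Delta$. The labels in $\mathcal V$ serve only the analysis. Each agent marks its links with distinct \emph{port numbers} from $\{1,\ldots,\Delta\}$, and both ends of a link know its two port numbers.

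\subsection{Problem Formulation}

Agent $i$ has an initial value $x_i\in[-C,C]$, where $C>0$. Let $\bar x=\frac1N\sum_ix_i$. At each step $k=0,1,\ldots$, every agent broadcasts one symbol from an alphabet of $q$ symbols, or \emph{levels}. The data rate is $\lceil\log_2q\rceil$ bits.

An \emph{attack} is a sequence of sets $\mathcal E(k)\subseteq\mathcal E$ of \emph{active} links. On an active link, each end receives the symbol of the other. On any other link, both ends receive nothing. Every sender therefore knows which of its transmissions succeeded.

\emph{Assumption A1:} The links that are active infinitely often form a connected graph on $\mathcal V$.

\emph{Remark 1 (DoS Model):} Assumption A1 is necessary. If it fails, some proper subset of agents receives only finitely many symbols from the others. With its own initial values fixed, this subset has finitely many possible histories, while $\bar x$ ranges over an interval. \IEEEQED

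A \emph{protocol} gives each agent an encoder and an estimator. They determine its symbol at step $k$ and its estimate $\hat x_i(k)$ from $k$, $x_i$, its port numbers, and what it received on each port before step $k$. Both maps are deterministic, and the encoder is Borel in $x_i$. They may depend on $N$, $\Delta$, and $C$, but not otherwise on $\mathcal G$. The protocol is \emph{identical} if all agents use the same maps. It has a \emph{coordinator} if one agent, located anywhere, uses different maps.

A protocol \emph{achieves average consensus} if $\hat x_i(k)\to\bar x$ for all $i$, for every graph and port numbering as above, all initial values, and every attack satisfying A1.

As in \cite{Ran}, progress is best measured by successful communication rather than by time. Divide the steps into consecutive \emph{rounds}, each being the shortest interval whose active links together connect $\mathcal V$. Let $m(k)$ be the number of rounds completed before step $k$. Then A1 is equivalent to $m(k)\to\infty$. A \emph{duration-free bound} is an inequality
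\begin{equation}\label{free}
|\hat x_i(k)-\bar x|\leq\varphi(m(k)),\qquad \lim_{m\to\infty}\varphi(m)=0,
\end{equation}
in which $\varphi$ depends only on $N$, $\Delta$, and $C$.

Both protocols below use the greedy expansion $x_i=C\sum_{l\geq1}d_{il}2^{-l}$, whose digits $d_{il}\in\{-1,1\}$ are Borel in $x_i$. Thus
\begin{equation}\label{digits}
\bar x=\frac CN\sum_{l\geq1}S_l2^{-l},\qquad S_l=\sum_{i=1}^Nd_{il}.
\end{equation}

\section{Quantized Consensus of Identical Agents}

\subsection{Protocol Design}

Each agent broadcasts $\Delta$ bits, one for each port. Let $M=4N^3$. For each $l\geq1$, agent $i$ keeps an integer $w_{il}$, initially $Md_{il}$, and outputs
\begin{equation}\label{est}
\hat x_i=\frac CN\sum_{l\geq1}\left[\frac{Nw_{il}}{M}\right]2^{-l}.
\end{equation}
At any time, only finitely many of these integers have changed.

Let $p_l$ be the least power of two with $p_l\geq2l\log_2^2(l+1)$. Then $\sum_l1/p_l<1$ and $p_l$ divides $p_{l+1}$. Hence one can successively choose pairwise disjoint residue classes $P_l$ modulo $p_l$.

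The $n$th activation of a link is devoted to digit $l$ if $n\in P_l$, and is unused if $n$ lies in no class. The activations devoted to digit $l$ cycle through the $4M$ pairs
\[
(a,o)\in\{-M,\ldots,M-1\}\times\{1,2\}.
\]
Both ends know the triple $(l,a,o)$ of the next activation. At each step they compute their bits for this link from their present integers, as follows.
\begin{itemize}
\item Initially the link is \emph{unoriented}. Each end $i$ sends 1 if and only if $w_{il}>a$. At the first activation with different bits, the link becomes \emph{oriented} for good. The end that sent 1 is named end 1, and the other end 2.
\item On an oriented link, end $o$ sends 1 if and only if its integer is at least $a+2N$. The other end sends 1 if and only if its integer is at most $a$. If the link is active and both bits are 1, one unit of $w_{\cdot l}$ is \emph{transferred} from end $o$ to the other end.
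\end{itemize}

\subsection{Convergence Analysis}

\emph{\textbf{Theorem 1:} For all $N$ and $\Delta$, the identical protocol above uses $2^\Delta$ levels and achieves average consensus. Moreover, $|\hat x_i(k)|\leq C$, and for every $l\geq1$,}
\[
m(k)\geq512N^{11}l\log_2^2(l+1)\ \Longrightarrow\ |\hat x_i(k)-\bar x|\leq2^{1-l}C.
\]

\emph{Proof:} Fix $l$ and write $w_i=w_{il}$. Transfers preserve $\sum_iw_i=MS_l$. A transfer between $i$ and $j$ adds $(w_j-w_i)/|w_j-w_i|$ to $w_i$, where $|w_j-w_i|\geq2N$. Each update is therefore a convex combination. So $|w_i|\leq M$, and the range $\max_iw_i-\min_iw_i$ never increases.

Consider a step with $t$ transfers, and let $\delta_i$ be the change of $w_i$. Since $|\delta_i|<N$ and $\sum_i|\delta_i|\leq2t$, the sum $\sum_iw_i^2$ changes by
\[
2\sum_iw_i\delta_i+\sum_i\delta_i^2\leq-4Nt+2Nt=-2Nt.
\]
It starts at $NM^2$, so there are at most $M^2/2$ transfers in all.

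Suppose that the range is at least $2N^2$. Then two consecutive values in the sorted list of the $w_i$ differ by more than $2N$. This gap defines a cut with at most $N^2/4$ links, and each round activates one of them. Within $2N^2Mp_l$ rounds, one of these links is activated $8Mp_l$ times. If the $w_i$ have not changed meanwhile, the link is oriented after the first $4Mp_l$ of these activations, and it makes a transfer during the next $4Mp_l$. In either case a transfer occurs within these rounds.

Consequently the range is below $2N^2$ after at most
\[
(M^2/2+1)\,2N^2Mp_l\leq128N^{11}p_l
\]
rounds. From then on $|Nw_i/M-S_l|<1/2$, so the $l$th coefficient in (\ref{est}) equals $S_l$. The $p_l$ are nondecreasing and $p_l<4l\log_2^2(l+1)$, so the first $l$ coefficients are correct after the stated number of rounds. All coefficients lie in $[-N,N]$, and (\ref{digits}) gives the result. \IEEEQED

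\subsection{The Minimum Data Rate}

The protocol above gains nothing from broadcasting, since it reserves one bit for each neighbor. The next theorem shows that not even one level can be saved.

\emph{\textbf{Theorem 2:} Let $\Delta\geq3$, and let $N\geq4\Delta$ be a multiple of 8.}
\begin{enumerate}
\item[(a)] \emph{Every identical protocol that achieves average consensus has $q\geq2^\Delta$. Hence the minimum number of levels is exactly $2^\Delta$.}
\item[(b)] \emph{Suppose that the requirement $\hat x_i(k)\to\bar x$ is imposed only when all initial values are equal, and that otherwise only $\hat x_i(k)-\hat x_j(k)\to0$ is required. Then every identical protocol still has $q\geq2^{\Delta-1}$.}
\end{enumerate}

\emph{Proof:} See Appendix A. \IEEEQED

\emph{Corollary 1: Let $N$ and $\Delta$ be as in Theorem 2. Suppose that an identical protocol satisfies a duration-free bound (\ref{free}) for all attacks that cease after finitely many steps. Then $q\geq2^\Delta$.}

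\emph{Proof:} The first $k$ steps of any attack are also the first $k$ steps of an attack that then ceases. By causality, (\ref{free}) holds for all attacks, and Theorem 2 applies. \IEEEQED

\emph{Remark 2 (Scope of the Lower Bound):} Theorem 2 remains valid if the attacker may also jam single directions or delay packets, or if the agents know less, since each change only makes the task harder. In particular, it applies to protocols that know only an upper bound on $N$, once that bound is at least $4\Delta+4$. It does not cover randomized protocols or protocols designed for one known graph. Nor does it cover protocols that assume bounded outages and allow their error bounds to depend on the outage length. \IEEEQED

\section{Quantized Consensus with One Coordinator}

Let agent 1 be the coordinator, and call the other agents \emph{followers}. The followers are identical and have no identifiers.

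\subsection{Protocol Design}

The protocol proceeds in epochs. The difficulty is to learn that everybody has entered an epoch without waiting for any particular link, since that link may never work again. To this end, each follower creates a fixed amount of credit on entering an epoch, and the coordinator waits until it has collected all of it.

The alphabet is $\{0,1,2^+,2^-\}$. Each symbol has a \emph{position} in $\mathbb Z_3$, and position 2 also carries a \emph{sign}. Agent $i$ stores an integer epoch and three balances $b_i^c$, one for each \emph{currency} $c\in\mathbb Z_3$. Positions and currencies are always read modulo 3. Put
\[
U=9\sqrt2\,N^4 .
\]
We shall use that $U$ is irrational and exceeds $12N^4$. All balances and estimates start at zero. The followers start in epoch 0, and the coordinator enters epoch 1 before the first step. Each step consists of R1, R2, and R3, in this order.

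\emph{R1 (Positions):} The coordinator in epoch $e$ shows position $e$. A follower $i$ in epoch $e$ is \emph{loaded} if $b_i^e>0$, and then shows position $e-1$. Otherwise it is \emph{empty} and shows position $e$.

\emph{R2 (Payments):} If the ends of an active link show different positions, these are $c-1$ and $c$ for a unique $c\in\mathbb Z_3$. The end showing $c-1$ \emph{pays} the other end in currency $c$. The $n$th payment on a link, counting all currencies and both directions, has size $1/n$. Both ends know this size and update their balances.

\emph{R3 (Epochs):} The coordinator moves from epoch $e$ to $e+1$ if $b_1^e\geq0$. Follower $i$ moves from $e$ to $e+1$ if
\begin{equation}\label{wake}
b_i^{e-1}\geq N^2\quad\text{or}\quad b_i^{e+1}\leq-2N^3 .
\end{equation}
On entering any epoch $e\geq1$, a follower adds $U$ to its balance in currency $e$, and the coordinator subtracts $(N-1)U$ from its balance in currency $e$.

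These three rules do not involve the initial values. The data travel in the signs.

\emph{R4 (Collecting):} On entering epoch $3l$, $l\geq1$, agent $i$ sets $v_i=Ud_{il}$. A loaded follower in this epoch shows position 2, and attaches $\mathrm{sign}(v_i)$ to it. Consider a payment in currency 0 of size $\alpha$ whose payer shows the sign $\sigma$. The payer subtracts $\sigma\alpha$ from its $v_i$, and the receiver adds $\sigma\alpha$ to its $v_i$. Each does so only if its own epoch is a positive multiple of 3. On leaving epoch $3l$, the coordinator records $\hat S_l=[v_1/U]$.

\emph{R5 (Announcing):} For $l\geq0$, let
\[
a_l=\frac CN\sum_{j=1}^l\hat S_j2^{-j},\qquad\beta_l=Cl\,2^{-l-1}.
\]
On entering epoch $3l+2$, the coordinator stores $\sigma_l=\mathrm{sign}(a_l-\hat x_1)$. A follower entering this epoch stores as $\sigma_l$ the sign of a symbol of position 2 that it received in that step. Each agent, on entering, adds $\beta_l\sigma_l$ to its estimate. It attaches $\sigma_l$ to position 2 throughout this epoch. Proposition 4 in Appendix B shows that this rule is well defined.

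\subsection{Convergence Analysis}

\emph{\textbf{Theorem 3:} For all $N$ and $\Delta$ and any location of the coordinator, the four-level protocol R1--R5 achieves average consensus. It satisfies $|\hat x_i(k)|\leq C$ and a duration-free bound (\ref{free}).}

\emph{Proof:} See Appendix B. \IEEEQED

\subsection{Discussion}

\emph{Remark 3 (Design Philosophy):} With payments of fixed size, the attacker could bounce credit between two followers forever and open each of their other links only when nothing would cross it. In R2, each link zooms in after a payment and holds otherwise. The payments tend to zero but have an infinite sum. Endless bouncing within a group of followers would then drive all their balances to zero. This is impossible because their total is irrational. \IEEEQED

\emph{Remark 4 (Required Data Rate):} Take $N=64$ and $\Delta=16$. Three levels suffice against the attacks of \cite{Ran}. Against partial attacks, identical agents need exactly $65536$ levels, while four suffice with a coordinator. Since at least two levels are always needed, Theorem 3 is within one bit of the optimum. \IEEEQED

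\emph{Remark 5 (Consensus Performance):} The function $\varphi$ in Theorem 3 comes from a compactness argument and may decay very slowly. Theorem 3 thus establishes feasibility at two bits, and gives no useful speed guarantee. Both protocols use unbounded local memory. \IEEEQED

\section{Application to Uncertain Nonlinear Agents}

Consider agents in the normal form used in \cite{Ran}:
\begin{equation}\label{plant}
\begin{aligned}
\dot\rho_{ij}&=\rho_{i,j+1},\quad1\leq j<r,\\
\dot\rho_{ir}&=F_i(\rho_i,z_i,\omega_i)+u_i,\\
\dot z_i&=F_{i0}(\rho_i,z_i,\omega_i),\qquad y_i=\rho_{i1}.
\end{aligned}
\end{equation}
Here $F_i$ and $F_{i0}$ are unknown $C^1$ functions, and only $y_i$ is measured, without noise.

\emph{Assumption A2:} The disturbances $\omega_i$ are $C^1$, with $\omega_i$ and $\dot\omega_i$ bounded.

\emph{Assumption A3:} The $z_i$-dynamics are bounded-input-bounded-state stable. That is, bounds on $z_i(0)$ and on $(\rho_i,\omega_i)$ over $[0,t]$ give a bound on $z_i$ over $[0,t]$ that is independent of $t$.

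Run either protocol at the times $kT$, $T>0$, with $x_i=y_i(0)$. Each agent tracks its estimate with a saturated extended state observer \cite{Freidovich,Ran}, whose gain grows in time as in \cite{Zhao}. Dropping the index $i$, let $\varepsilon(t)=\varepsilon_0/(1+t)$, $\hat\rho(0)=0$, and
\begin{equation}\label{ctrl}
\begin{aligned}
\dot{\hat\rho}_j&=\hat\rho_{j+1}+\delta_{jr}u+g_j\varepsilon^{-j}(y-\hat\rho_1),\quad 1\leq j\leq r+1,\\
u&=\kappa_1\hat x(\lfloor t/T\rfloor)-\sum_{j=1}^{r+1}\kappa_j\bar\rho_j,\quad\bar\rho_j=L\,\mathrm{sat}(\hat\rho_j/L).
\end{aligned}
\end{equation}
Here $\delta_{jr}$ is the Kronecker delta, $\hat\rho_{r+2}=0$, and $\kappa_{r+1}=1$. The polynomials $s^{r+1}+g_1s^r+\cdots+g_{r+1}$ and $s^r+\kappa_rs^{r-1}+\cdots+\kappa_1$ are chosen to be Hurwitz.

\emph{\textbf{Theorem 4:} Let A2 and A3 hold, and let the initial states of (\ref{plant}) lie in a compact set on which $|y_i(0)|\leq C$. There exist $L,\varepsilon^*>0$, independent of the graph and the attack, with the following property. For $0<\varepsilon_0<\varepsilon^*$ and every attack satisfying A1, the controller (\ref{ctrl}) with the protocol of Theorem 1 or Theorem 3 keeps $\rho_i$, $z_i$, and $u_i$ bounded, and}
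\[
\lim_{t\to\infty}y_i(t)=\frac1N\sum_{j=1}^Ny_j(0),\qquad1\leq i\leq N.
\]

\emph{Proof:} Put $\rho_{r+1}=F$ and $\theta=\sum_{j=1}^{r+1}\kappa_j(\rho_j-\bar\rho_j)$. Then
\begin{equation}\label{lin}
y^{(r)}+\kappa_ry^{(r-1)}+\cdots+\kappa_1y=\kappa_1\hat x+\theta .
\end{equation}
Let $R$ bound $\|\rho\|$ for this stable system when $\theta=0$, over the given initial states and all inputs with $|\hat x|\leq C$. Work on the maximal interval on which $\|\rho\|<R+1$. There $z$ is bounded by A3, so $L$ can be fixed above $|\rho_j|$ for all $j\leq r+1$. Then $u$, $\theta$, and $\dot F$ have bounds independent of $\varepsilon_0$ and the attack.

The scaled errors $\eta_j=(\rho_j-\hat\rho_j)/\varepsilon^{r+1-j}$ satisfy
\[
\dot\eta=\frac{H\eta}{\varepsilon}+\frac{\mathrm{diag}(r,\ldots,1,0)\,\eta}{1+t}+(0,\ldots,0,\dot F)^{\rm T},
\]
where $H$ is the Hurwitz companion matrix of the $g_j$. Let $PH+H^{\rm T}P=-I$ and $W=(\eta^{\rm T}P\eta)^{1/2}$. For small $\varepsilon_0$, we have $\dot W\leq-aW/\varepsilon+c$ almost everywhere, with $a,c>0$ independent of $\varepsilon_0$. If $\varepsilon_0\leq a/2$, the function $W(0)e^{-at/\varepsilon_0}+2c\varepsilon(t)/a$ is a supersolution. Hence
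\[
\|\eta(t)\|\leq c_1\big(\varepsilon_0^{-r}e^{-at/\varepsilon_0}+\varepsilon(t)\big).
\]
Saturation does not increase the estimation errors, so $|\theta|\leq c_2\min\{1,\|\eta\|\}$. Thus $\theta=O(\varepsilon_0)$ after a time $O(\varepsilon_0\ln(1/\varepsilon_0))$, and the contribution of $\theta$ to $\|\rho\|$ in (\ref{lin}) is below $1/2$ for small $\varepsilon_0$. The maximal interval is therefore $[0,\infty)$. Finally, $\theta\to0$ and $\hat x\to\bar x$, so (\ref{lin}) gives $y\to\bar x$. \IEEEQED

\section{Conclusions}

For deterministic protocols on unknown undirected graphs, partial DoS attacks raise the worst-case data rate of identical agents to exactly $\Delta$ bits when $\Delta\geq3$. With known network size, one coordinator brings the rate back to two bits under the weakest possible connectivity condition. It remains open whether one bit suffices with a coordinator, and whether a constant rate is compatible with a number of rounds polynomial in $N$.

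\section*{Appendix A: Proof of Theorem 2}

We construct $2^\Delta$ executions in which one agent sends pairwise different symbols at the same step. Each of its ports will double the number of executions. We first prove part (a).

\emph{The graphs.} Write $N=4\nu$, so that $\nu$ is even and $\nu\geq\max\{4,\Delta\}$. Split the agents into halves $A_0$ and $A_1$, each with $\nu$ \emph{hubs} and $\nu$ \emph{helpers}. Inside each half, place the following links.
\begin{itemize}
\item Join the hubs by $\Delta-1$ disjoint perfect matchings, of \emph{types} $1,\ldots,\Delta-1$. They exist because the complete graph on $\nu$ vertices splits into $\nu-1$ perfect matchings.
\item Join each hub to its own helper by a link of type $\Delta$.
\item Join the helpers by a cycle whose links alternate between types $\Delta+1$ and $\Delta+2$.
\end{itemize}
For $j<\Delta$, obtain $\mathcal G_j$ by replacing all links of type $j$ with a perfect matching, again of type $j$, between the hubs of $A_0$ and those of $A_1$. Obtain $\mathcal G_\Delta$ by instead replacing the two helper cycles with one alternating cycle through all helpers.

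A hub uses port $p$ for type $p$. A helper uses ports $1,2,3$ for types $\Delta,\Delta+1,\Delta+2$. All degrees are at most $\Delta$, and the links of types $j,\ldots,\Delta+2$ connect $\mathcal G_j$.

\emph{Symmetric runs.} A \emph{schedule} $\pi$ is a finite or infinite sequence of sets of types. In the \emph{run} $(x,\pi)$, all hubs have initial value $x$, all helpers have initial value $0$, and each step activates exactly the links of the listed types. By induction on the steps, all hubs have the same history, all helpers have the same history, and these histories do not depend on which $\mathcal G_j$ is used. In particular, on an active link of type less than $\Delta$, a hub receives its own symbol. The average in this run is $x/2$.

For finite $\pi$, let $s(x,\pi)$ be the symbol that the hubs send at the first step after $\pi$. It is a Borel function of $x$.

An extension of a schedule is \emph{$j$-quiet} if the added steps, of which there may be none, contain none of the types $1,\ldots,j$. Every extension is 0-quiet. Two finite schedules $\pi_0,\pi_1$ of equal length \emph{$j$-separate} a pair $(\xi_0,\xi_1)$ if
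\[
s(\xi_0,\pi_0')\neq s(\xi_1,\pi_1')
\]
for all finite $j$-quiet extensions $\pi_0'$ of $\pi_0$ and $\pi_1'$ of $\pi_1$ of equal length. Note that the two extensions may add different steps.

A \emph{cell} is a pair $(I,\pi)$, where $I\subseteq(-C,C)$ is a nonempty open interval and $\pi$ is a finite schedule, such that the sequence of hub symbols during the run $(x,\pi)$ is the same for all $x$ in a comeager subset of $I$.

\emph{Proposition 1:} Let $(I,\pi)$ be a cell and $1\leq j\leq\Delta$. There are cells $(I_0,\pi_0)$ and $(I_1,\pi_1)$ such that $I_0,I_1\subseteq I$, the schedules $\pi_0,\pi_1$ are $(j-1)$-quiet extensions of $\pi$ of equal length, and they $j$-separate a comeager set of pairs in $I_0\times I_1$.

\emph{Proof of Proposition 1:} Let $X\subseteq I$ be the comeager set of the cell, and fix distinct $\xi_0,\xi_1\in X$. Call two $(j-1)$-quiet extensions $\pi_0,\pi_1$ of $\pi$ of equal length \emph{matched} if:
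\begin{itemize}
\item type $j$ is active at the same steps in both;
\item at each of these steps, the hubs send the same symbol in the runs $(\xi_0,\pi_0)$ and $(\xi_1,\pi_1)$;
\item in the case $j=\Delta$, also $\pi_0=\pi_1$.
\end{itemize}
The pair $(\pi,\pi)$ is matched. We claim that some finite matched pair $j$-separates $(\xi_0,\xi_1)$.

Suppose not. Then every finite matched pair can be prolonged as follows. First append to both schedules a step with exactly the types $j+1,\ldots,\Delta+2$. The pair is still matched, so it does not $j$-separate $(\xi_0,\xi_1)$. Hence there are $j$-quiet extensions of equal length after which the two hub symbols agree. Pass to these extensions, and append to both a step with type $j$ only.

For $j<\Delta$, the result is matched. For $j=\Delta$, a $\Delta$-quiet extension activates no link at a hub, so the hub symbol depends only on the number of added steps. We may then take these steps to be empty in both schedules, and the result is again matched.

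Repeating this gives infinite matched schedules $\pi_0,\pi_1$ in which each of the types $j,\ldots,\Delta+2$ occurs infinitely often. On $\mathcal G_j$, both satisfy A1. So for $h=0,1$, all estimates in the run $(\xi_h,\pi_h)$ tend to $\xi_h/2$.

\emph{Case 1): $j<\Delta$.} On $\mathcal G_j$, give the hubs of $A_h$ the value $\xi_h$ and all helpers the value $0$. Activate the links inside $A_h$ according to $\pi_h$, and the links of type $j$ at the steps common to both schedules. By induction on the steps, the agents of $A_h$ have the same histories as in the run $(\xi_h,\pi_h)$. Indeed, whenever a link between the halves is active, its ends send equal symbols, so each hub again receives its own symbol. This attack satisfies A1, but the halves converge to $\xi_0/2\neq\xi_1/2$, a contradiction.

\emph{Case 2): $j=\Delta$.} In the two runs, the helpers have the same initial value and schedule, and they receive the same symbols from the hubs. Their histories therefore coincide. Their estimates cannot tend to both $\xi_0/2$ and $\xi_1/2$, again a contradiction.

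This proves the claim. There are countably many pairs of finite $(j-1)$-quiet extensions of $\pi$ of equal length. For each of them, the set of pairs in $I\times I$ that it $j$-separates is Borel. By the claim, these sets cover $X\times X$ minus the diagonal, which is comeager in $I\times I$. By Lemma 1, the set belonging to some $(\pi_0,\pi_1)$ is comeager in a sub-box $I_0\times I_1$.

Finally, the sequence of hub symbols during $\pi_h$ takes finitely many values, each on a Borel set of initial values. By Lemma 1, we can shrink $I_h$ so that $(I_h,\pi_h)$ is a cell. \IEEEQED

\emph{Proof of Theorem 2:} Start from the cell formed by $(-C,C)$ and the empty schedule. Apply Proposition 1 with $j=1$, then with $j=2$ to both resulting cells, and so on up to $j=\Delta$. This gives a binary tree of cells with leaves $(I_\tau,\pi_\tau)$, $\tau\in\{0,1\}^\Delta$. Pad the schedules $\pi_\tau$ with empty steps to a common length.

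Let $\tau$ and $\tau'$ first differ in coordinate $j$. Every step added below level $j$ avoids the types $1,\ldots,j$. So $\pi_\tau$ and $\pi_{\tau'}$ are $j$-quiet extensions of the two schedules created at the split where $\tau$ and $\tau'$ part. Therefore
\begin{equation}\label{distinct}
s(\xi_\tau,\pi_\tau)\neq s(\xi_{\tau'},\pi_{\tau'})
\end{equation}
for a comeager set of $(\xi_\tau,\xi_{\tau'})\in I_\tau\times I_{\tau'}$. By Lemma 1, some point of $\prod_\tau I_\tau$ satisfies (\ref{distinct}) for all $\tau\neq\tau'$ at once. Hence $q\geq2^\Delta$. Together with Theorem 1, this proves (a).

For (b), give each helper the same initial value as its hub. On $\mathcal G_j$ and under A1, all estimates in the run $(x,\pi)$ then tend to $x$. Case 1) now produces halves converging to $\xi_0\neq\xi_1$, which violates the weaker requirement. So Proposition 1 holds for $j<\Delta$, and a tree of depth $\Delta-1$ gives $q\geq2^{\Delta-1}$. \IEEEQED

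\section*{Appendix B: Proof of Theorem 3}

The three propositions below hold for every attack. \emph{Phase $E$} consists of the steps that the coordinator begins in epoch $E$. In this phase, an agent is \emph{current} if it is in epoch $E$ and \emph{late} if it is in epoch $E-1$. By R1, the positions are as follows.
\begin{center}
\begin{tabular}{c|l}
Position & Shown by\\\hline
$E-2\equiv E+1$ & late loaded followers\\
$E-1$ & late empty and current loaded followers\\
$E$ & current empty followers, the coordinator
\end{tabular}
\end{center}
The payments of one step change any balance by less than $N$.

\emph{Proposition 2:} At the start of phase $E$, all followers are late, and for $i\geq2$,
\begin{align}
&b_i^{E-1}>-N,\qquad\textstyle\sum_{j\geq2}b_j^{E-1}\leq0,\label{ia}\\
&-N<b_i^{E+1}<N^2,\label{ib}\\
&-2N^3<b_i^{E}<N^2+N.\label{ic}
\end{align}
During phase $E$, the following statements hold.
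\begin{enumerate}
\item[(i)] No follower enters epoch $E+1$.
\item[(ii)] While late, a follower pays less than $3N^3$ in currency $E$. It becomes current with $b_i^E>U-3N^3$, and afterwards $b_i^E>-N$.
\item[(iii)] The payments between late followers and current agents have a finite total size.
\item[(iv)] A follower becomes current only at a step in which it makes or receives a payment on a link whose other end shows position $E$. Also, $b_1^E<0$ at the start of every step.
\end{enumerate}

\emph{Proof of Proposition 2:} The starting conditions hold for $E=1$, when all balances of the followers are zero. Assume them for $E$. Consider the steps of phase $E$ up to and including the first one, if any, at which a follower enters epoch $E+1$. The table applies to all these steps. We examine each currency.

\emph{Currency $E-1$.} It is paid only by late loaded followers, whose balance in it is positive, and it is received only by followers. So (\ref{ia}) persists, and it implies
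\begin{equation}\label{one}
-N<b_i^{E-1}<N^2,\qquad i\geq2 .
\end{equation}

\emph{Currency $E+1$.} It is paid only by current agents and received only by late followers. By (\ref{ib}) and (\ref{wake}), a late follower begins each step with $b_i^{E+1}<N^2$. So this balance stays below $N^2+N$, and the follower receives less than $N^2+2N$ in total. All payments in this currency thus sum to less than $(N-1)(N^2+2N)$. Since $N+(N-1)(N^2+2N)<2N^3$,
\begin{equation}\label{two}
-2N^3<b_i^{E+1}<N^2+N,\qquad i\geq2 .
\end{equation}
By (\ref{one}) and (\ref{two}), a current follower never satisfies (\ref{wake}). This proves (i), so both bounds hold throughout the phase.

\emph{Currency $E$.} A late follower never receives it. By (\ref{ic}) and (\ref{wake}), it begins each step with $b_i^E>-2N^3$. While it is late, this balance therefore stays above $-2N^3-N$, and it pays less than $2N^3+N^2+2N\leq3N^3$. A current follower pays in currency $E$ only when $b_i^E>0$. This proves (ii).

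For (iii), the currencies $E$ and $E+1$ have just been bounded. Current agents never pay in currency $E-1$, so (\ref{one}) bounds what they receive in it.

Put $\tilde b_i=b_i^E$ for current followers and $\tilde b_i=b_i^E+U$ for late followers. Payments preserve the total of each currency. The additions and subtractions in R3 cancel for each epoch that everybody has entered. Hence
\begin{equation}\label{cons}
b_1^E+\sum_{i\geq2}\tilde b_i=0 .
\end{equation}
Every follower has $\tilde b_i>-N$, and every late follower has $\tilde b_i>U-3N^3>N^2$. So $b_1^E<0$ as long as some follower is late. In particular this holds at the start of the phase, and by R3 it holds at the start of each later step of the phase.

By (\ref{ib}), (\ref{ic}), and R3, no late follower begins a step with (\ref{wake}) true. It can thus become current only after a payment in currency $E$ or $E+1$, and the other end of such a payment shows position $E$. This proves (iv).

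If the phase ends, then $b_1^E\geq0$. So no follower is late, and $\sum_{i\geq2}b_i^E\leq0$ by (\ref{cons}). With (ii), this is (\ref{ia}) for $E+1$. The bounds (\ref{one}) and (\ref{two}) are (\ref{ib}) and (\ref{ic}) for $E+1$. \IEEEQED

By (i) and (iv), a step without payments changes no stored variable.

\emph{Proposition 3:} Every round contains a payment. Every phase contains finitely many payments.

\emph{Proof of Proposition 3:} In a round without payments, all positions are constant and agree along the links of a connected graph. They all equal the coordinator's position $E$. All followers are then current and empty, and (\ref{cons}) gives $b_1^E\geq0$. This contradicts Proposition 2(iv).

Now suppose that phase $E$ contains infinitely many payments, so that it never ends. After some step, no epoch changes. Call a link \emph{busy} if it carries infinitely many payments. The payments on a busy link tend to zero and have an infinite sum.

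By Proposition 2(iii), no busy link joins a late follower to a current agent. On a link between the coordinator and a current follower, every payment raises $b_1^E$. This balance never decreases during the phase and stays negative, so such a link is not busy either. Each busy link thus joins two followers in the same epoch.

Let $K$ be the vertex set of a connected component of the graph formed by the busy links, and let $e$ be the common epoch of its members. We have $e\geq1$. Indeed, in phase 1 currency 0 is paid only by followers with a positive balance in it. These balances start at zero, so no follower in epoch 0 is ever loaded.

After some step, the members of $K$ take part only in payments along busy links. These payments are in currency $e$ and go from loaded to empty members. So $\sum_{i\in K}b_i^e$ is eventually constant. All payments are rational, so this constant equals $|K|\lceil e/3\rceil U$ plus a rational number. It is therefore nonzero.

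Consider $i\in K$. If it were eventually always loaded, it would pay an infinite total, receive nothing, and yet keep $b_i^e>0$. If it were eventually always empty, it would receive an infinite total, pay nothing, and yet keep $b_i^e\leq0$. Both are impossible, so $i$ switches between loaded and empty infinitely often.

Just after a switch, $|b_i^e|$ is at most the change of $b_i^e$ in that step, and these changes tend to zero. Between switches, $|b_i^e|$ does not increase. Hence $b_i^e\to0$ for every $i\in K$, which contradicts the nonzero sum. \IEEEQED

\emph{Proposition 4:} Whenever $\hat S_l$ is recorded, it equals $S_l$. A follower entering epoch $3l+2$ has received a symbol of position 2 in that step, and all such symbols carry the coordinator's sign $\sigma_l$.

\emph{Proof of Proposition 4:} Let $E=3l$. We claim that during phase $E$ every current follower satisfies
\begin{equation}\label{vb}
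|v_i|\leq b_i^E+3N^3 .
\end{equation}
On entry this follows from Proposition 2(ii). If the follower receives a total $\alpha$ in currency $E$ in one step, then $b_i^E$ grows by $\alpha$ and $|v_i|$ grows by at most $\alpha$. If it pays a total $\alpha<N$, then $|v_i|$ becomes $\big||v_i|-\alpha\big|$. Either both sides of (\ref{vb}) fall by $\alpha$, or the new $|v_i|$ is below $N$, in which case (\ref{vb}) follows from $b_i^E>-N$. This proves the claim.

At the end of the phase, all followers are current and $\sum_{i\geq2}b_i^E\leq0$. So $\sum_{i\geq2}|v_i|<3N^4$. Payments between current agents preserve the sum of their $v_i$, and late followers pay less than $3N^4$ in currency $E$ altogether. Hence $|\sum_{i=1}^Nv_i-US_l|<3N^4$, and
\[
|v_1-US_l|<6N^4<U/2 .
\]
Thus $\hat S_l=S_l$.

Now let $E=3l+2$. By Proposition 2(iv), a follower that becomes current has just received a symbol of position $E\equiv2$. Only current agents show this position. By induction on the steps, all current agents have stored the coordinator's sign. \IEEEQED

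\emph{Proof of Theorem 3:} By Proposition 4, all agents have the same estimate $\chi_l$ just after entering epoch $3l+2$. Here $\chi_0=0$ and
\[
\chi_l=\chi_{l-1}+\beta_l\,\mathrm{sign}(a_l-\chi_{l-1}).
\]
We have $|a_0-\chi_0|=\beta_0=0$. If $|a_{l-1}-\chi_{l-1}|\leq\beta_{l-1}$, then
\[
|a_l-\chi_{l-1}|\leq\beta_{l-1}+C2^{-l}=2\beta_l ,
\]
and so $|a_l-\chi_l|\leq\beta_l$. By (\ref{digits}),
\begin{equation}\label{err}
|\chi_l-\bar x|\leq C(l+2)2^{-l-1}.
\end{equation}
The right-hand side decreases to zero. Also $|\chi_l|\leq\sum_j\beta_j=C$.

It remains to bound the number of rounds. Fix the graph, the location of the coordinator, and $E$. Consider the finite attack sequences in which every step contains a payment and after which the coordinator's epoch is at most $E$. They form a finitely branching tree, which does not depend on the initial values. By Proposition 3, this tree has no infinite path. By K\"onig's lemma, it is finite. There are finitely many graphs on $N$ vertices, so one integer $B_E$, depending only on $N$ and $E$, exceeds the depth of all these trees.

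Steps without payments can be deleted from any attack without effect, and every round contains a payment. Hence $m(k)\geq B_{3l+2}$ implies that phase $3l+2$ has ended before step $k$. By Proposition 2, every agent has then entered epoch $3l+2$, and its error is at most the right-hand side of (\ref{err}). This is a duration-free bound. Under A1, $m(k)\to\infty$, and average consensus follows. \IEEEQED

\end{document}
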